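\documentclass[preprint]{imsart}
\RequirePackage[OT1]{fontenc}
\usepackage{amsthm, amsmath, natbib, amssymb}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\startlocaldefs
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\DeclareMathOperator{\sgn}{sgn}
\endlocaldefs
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{The sharp Hotelling-Solomons inequality for the Oja median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Hotelling-Solomons inequality for the Oja median}

\begin{abstract}
On the real line, a median lies within one standard deviation of the mean.
For distributions on $\R^d$ with a finite nonsingular covariance matrix, we find the largest possible Mahalanobis distance between the mean and Oja's affine equivariant median.
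It is $(d-1)/\sqrt3$ for $d\geq 8$, and is given by a second explicit formula for $d\leq 7$.
The result follows from an exact description of the values that one coordinate of an Oja median can take when the distribution of that coordinate is given.
For data sets of $n>d\geq2$ points, the largest squared distance is of order $d\min(d,n-d)$, and we determine it to within $4d$ when $d\geq4$ divides $n$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Let $X$ be a random vector in $\R^d$. We call it \emph{nondegenerate} if it is integrable and not concentrated on an affine hyperplane.
A data set $x_1,\dots,x_n$ is identified with its empirical distribution.
The mean, the covariance matrix (when it is finite) and the Mahalanobis distance from the mean are
\begin{equation*}
 \mu=\E[X],\quad \Sigma=\E[(X-\mu)(X-\mu)^\T],\quad
 D(x)=\{(x-\mu)^\T\Sigma^{-1}(x-\mu)\}^{1/2}.
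\end{equation*}
With independent copies $X_1,\dots,X_d$ of $X$, let
\begin{equation}\label{oja}
 f(x)=\E\,\bigl|\det(X_1-x,\dots,X_d-x)\bigr|,
\end{equation}
which is $d!$ times the expected volume of the simplex with vertices $x,X_1,\dots,X_d$.
Any minimizer $M$ of $f$ is a median in the sense of \cite{Oja-1983}.
This notion is affine equivariant and reduces to the usual one for $d=1$.
If the absolute value in \eqref{oja} is replaced by the square, the criterion becomes $d!\det\Sigma\,\{1+D(x)^2\}$, which is minimized by $\mu$.
So $M$ and $\mu$ are related as the median and the mean are on the line, and $D(M)$ is an affine invariant measure of skewness.

For $d=1$, \cite{HS-1932} showed that
\begin{equation}\label{HS}
 D(M)\leq 1 .
\end{equation}
\cite{Majindar-1962} refined \eqref{HS} using the probabilities on the two sides of the mean.
\cite{Maruyama-2023} proved that, for $n\geq3$ numbers and the usual sample median, the best bound is $\{k/(k+1)\}^{1/2}$ if $n=2k+1$ and $\{(k-1)/(k+1)\}^{1/2}$ if $n=2k$.

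In higher dimensions the answer depends on the median.
The spatial median is within Euclidean distance $(\mathrm{tr}\,\Sigma)^{1/2}$ of the mean. \cite{MS-2024} and \cite{SD-2025} give better bounds under further assumptions. That median is not affine equivariant.
The halfspace median has depth at least $1/(d+1)$ \citep{DG-1992}, so Cantelli's inequality bounds its Mahalanobis distance by $\sqrt d$.
For the Oja median, the closest result known to us is that of \cite{CDILM-2013},
\begin{equation*}
 f(\mu)\leq (d+1)f(M),
\end{equation*}
which compares the values of the criterion. We are not aware of an earlier bound on the distance $D(M)$.

In this article we find the best bound in every dimension. Let
\begin{equation*}
 C_d=
\begin{cases}
\displaystyle \Bigl\{\frac89\Bigl(1+\frac{1}{d+\sqrt d}\Bigr)^2-1\Bigr\}^{-1/2} & 1\leq d\leq 7,\\[2ex]
\displaystyle \frac{d-1}{\sqrt3} & d\geq 8.
\end{cases}
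\end{equation*}
Then $C_1=1$, and $C_2,\dots,C_7$ are about $1.43$, $1.81$, $2.18$, $2.57$, $2.99$, $3.48$.
The extremal distributions have the form
\begin{equation}\label{star}
 X=R\,e_I,
\end{equation}
where $e_1,\dots,e_d$ is the standard basis, $I$ is uniform on $\{1,\dots,d\}$, and $R$ is a real random variable independent of $I$.

\begin{thm}\label{thm:main}
Suppose $X$ has a finite nonsingular covariance matrix. Then every Oja median satisfies
\begin{equation}\label{eq:main}
 D(M)\leq C_d.
\end{equation}
Equality is attained by \eqref{star} and $M=0$ when $R$ is uniform on $[1-\eta,1+\eta]$ with probability $p$ and zero otherwise, where
\begin{equation}\label{extremal}
(p,\eta)=
\begin{cases}
\displaystyle\Bigl(\frac{3d}{2(d+\sqrt d+1)},\ \frac{\sqrt d-1}{\sqrt d+1}\Bigr) & 1\leq d\leq7,\\[2ex]
\displaystyle\Bigl(1,\ \frac{3}{d-1}\Bigr) & d\geq8.
\end{cases}
\end{equation}
Further, $C_d$ is the supremum of $D(M)$ over the nondegenerate finite data sets whose Oja median is unique.
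\end{thm}

The constant therefore grows linearly in $d$, in contrast with the bound $\sqrt d$ for the halfspace median.
Theorem \ref{thm:main} comes from a stronger result, which says exactly what one marginal distribution reveals about the Oja median.
Write $G(Y)=\E|Y-Y'|$ for Gini's mean difference, where $Y'$ is an independent copy of $Y$.
For a nonconstant integrable real random variable $Y$ and $t\in\R$, consider the condition
\begin{equation}\label{cond}
 \bigl[2\max\{\Pr(Y>t),\Pr(Y<t)\}-1\bigr]\,\E|Y-t|\leq \frac{d-1}{2}\,G(Y).
\end{equation}
For $d=1$ it says that $t$ is a median of $Y$.

\begin{thm}\label{thm:marginal}
\textup{(i)} Suppose $X$ is nondegenerate, $M$ is an Oja median and $u\in\R^d\setminus\{0\}$. Then $Y=u^\T X$ and $t=u^\T M$ satisfy \eqref{cond}.

\textup{(ii)} Conversely, suppose $Y$ is nonconstant and integrable and \eqref{cond} holds. Then \eqref{star} with $R=Y-t$ is nondegenerate and has the origin as an Oja median. This median is unique if \eqref{cond} is strict.
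\end{thm}

After a translation by $te_1$, the vector in (ii) has $u^\T X=Y$ and $u^\T M=t$ for $u=(1,\dots,1)^\T$.
Hence any problem of bounding $u^\T M$ in terms of the law of $u^\T X$ is equivalent to a univariate problem under the constraint \eqref{cond}.
The standard deviation gives Theorem \ref{thm:main}, and the range gives the following.

\begin{cor}\label{cor:range}
Suppose $d\geq2$, $X$ is nondegenerate and $0\leq u^\T X\leq1$. Then every Oja median satisfies
\begin{equation*}
 -\frac{(d-2)^2}{4(d-1)}\leq u^\T M\leq 1+\frac{(d-2)^2}{4(d-1)}.
\end{equation*}
For $d\geq3$ each bound is attained by a finite data set.
\end{cor}

Thus the Oja medians of nondegenerate planar data lie in their convex hull, and for $d\geq3$ the corollary gives the exact amount by which they can leave the range of the data.
We claim no priority for the qualitative statements about the convex hull.

Finally we turn to the dependence on the sample size, which was the question of \cite{Maruyama-2023}.
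Let $C_{n,d}$ be the supremum of $D(M)$ over all nondegenerate data sets of $n$ points in $\R^d$ and all their Oja medians.

\begin{thm}\label{thm:finite}
Suppose $n>d\geq2$, and let
\begin{equation*}
 A=\frac{d-1}{\sqrt3}\Bigl(1-\frac{d^2}{n^2}\Bigr)^{1/2},\qquad J=\min(d,n-d).
\end{equation*}
Then
\begin{equation}\label{eq:finite}
 \frac{dJ}{50}\leq C_{n,d}^2\leq A^2+4d\leq 5dJ .
\end{equation}
Further, $C_{n,d}\geq A$ if $d\geq4$ and $n$ is a multiple of $d$.
\end{thm}

Every observation satisfies $D(x_i)^2\leq n-1$, by the inequality of \cite{Samuelson-1968} applied in each direction.
For $n=2d$ we have $A=(d-1)/2$. So for $d\geq10$ an Oja median can be farther from the mean than all of the observations.
The exact value of $C_{n,d}$ is not determined here.

The main tool is Lemma \ref{lem:radon}.
Take $d+1$ independent, identically distributed points in a $(d-1)$-dimensional affine space, and select one point from each side of their Radon partition.
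The lemma shows that, under the natural weighting by volumes, the selected pair is a mixture of independent and identically distributed pairs.

Theorems \ref{thm:main}, \ref{thm:marginal} and \ref{thm:finite} are proved in Sections \ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}, respectively.
Section \ref{sec:proof2} does not use the other two.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof1}
We combine Theorem \ref{thm:marginal} with the classical method of applying the Cauchy-Schwarz inequality to a quantile function \citep{Plackett-1947,Moriguti-1953}.

Assume $D=D(M)>0$, and let $u=\Sigma^{-1}(\mu-M)$ and $R=u^\T(X-M)$.
The mean and the variance of $R$ both equal $D^2$, so
\begin{equation}\label{ratio}
 \frac{\E[R^2]}{(\E[R])^2}=1+\frac1{D^2}.
\end{equation}
Let $p=\Pr(R>0)$. By the Cauchy-Schwarz inequality and Theorem \ref{thm:marginal},
\begin{equation}\label{two}
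 (\E[R])^2\leq p\,\E[R^2]\quad\text{and}\quad (2p-1)\E|R|\leq\frac{d-1}{2}G(R).
\end{equation}
If $d=1$, then $p\leq1/2$ and $D\leq1$. Equality holds for \eqref{extremal}, and samples of $k+1$ zeros and $k$ ones approach it.

Suppose $d\geq2$. Put $b=(d-1)/\sqrt3$ and
\begin{equation*}
 \phi(z)=\frac{d+1-z}{d}\Bigl(1+\frac{z^2}{b^2}\Bigr),\qquad 0\leq z\leq1.
\end{equation*}
We show that \eqref{ratio} is at least $\min\phi$ in each of the two cases
\begin{equation*}
\begin{cases}
 \text{Case I} & p\leq d/(d+1),\\
 \text{Case II} & p=d/(d+1-z)\ \text{ for some } z\in(0,1].
\end{cases}
\end{equation*}

In Case I, the first inequality in \eqref{two} shows that \eqref{ratio} is at least $1/p\geq\phi(0)$.

In Case II, let $r$ be the quantile function of $R$. It is nonpositive on $(0,1-p)$ and positive on $(1-p,1)$. Since
\begin{equation}\label{gini}
 \frac{G(R)}{2}=\int_0^1(2v-1)r(v)\,dv,
\end{equation}
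the second inequality in \eqref{two} reads $\int_0^1 r\psi\geq0$, where
\begin{equation*}
 \psi(v)=(d-1)(2v-1)-(2p-1)\sgn(v-1+p).
\end{equation*}
Under the uniform distribution on $(1-p,1)$, the function $\psi$ has mean $d-(d+1)p=-pz$ and variance $p^2b^2$.
On $(0,1-p)$, using $d\leq(d+1)p$, we have
\begin{equation*}
 \psi\geq-(d-2p)\geq-(d-1)p=-\sqrt3\,pb.
\end{equation*}
Let $\lambda=z/\{p(z^2+b^2)\}$. Then $0<\lambda\leq1/(2pb)$, and hence $1+\lambda\psi>0$ on $(0,1-p)$. Therefore
\begin{equation*}
 \E[R]\leq\int_0^1r(1+\lambda\psi)\leq\int_{1-p}^1r(1+\lambda\psi).
\end{equation*}
Since
\begin{equation*}
 \int_{1-p}^1(1+\lambda\psi)^2=p\{1-2\lambda pz+\lambda^2p^2(z^2+b^2)\}=\frac{pb^2}{z^2+b^2}=\frac1{\phi(z)},
\end{equation*}
the Cauchy-Schwarz inequality shows that \eqref{ratio} is at least $\phi(z)$.

It remains to minimize $\phi$. We have
\begin{equation*}
 3db^2\phi'(z)=\{3z-(\sqrt d-1)^2\}\{(\sqrt d+1)^2-3z\},
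\end{equation*}
and the last factor is positive on $[0,1]$.
So the minimum is at $z_d=\min\{1,(\sqrt d-1)^2/3\}$, which equals $1$ exactly when $d\geq8$.
For $d\geq8$ we get $\phi(z_d)=1+3/(d-1)^2$. For $d\leq7$ we get
\begin{equation*}
 \phi(z_d)=\frac{2(d+\sqrt d+1)}{3d}\cdot\frac{4(d+\sqrt d+1)}{3(\sqrt d+1)^2}
 =\frac89\Bigl(1+\frac1{d+\sqrt d}\Bigr)^2 .
\end{equation*}
In both cases $\phi(z_d)=1+1/C_d^2$, which proves \eqref{eq:main}.

For the equality, note that \eqref{extremal} is $p=d/(d+1-z_d)$ and $\eta=3z_d/(d-1)<1$. The corresponding $R$ is nonnegative, with
\begin{equation*}
 \E[R]=p,\qquad \E[R^2]=p\Bigl(1+\frac{\eta^2}{3}\Bigr),\qquad \frac{G(R)}2=p(1-p)+\frac{p^2\eta}{3}.
\end{equation*}
Condition \eqref{cond} for $Y=R$ and $t=0$ becomes
\begin{equation}\label{check}
 (d+1)p-d\leq (d-1)p\eta/3,
\end{equation}
and both sides equal $pz_d$. By Theorem \ref{thm:marginal}, the origin is an Oja median of \eqref{star}.
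The sum of the coordinates of $X$ is $R$, and $\E[R^2]/(\E[R])^2=\phi(z_d)$. Hence $D(0)\geq\E[R]/\mathrm{Var}[R]^{1/2}=C_d$.

An arbitrarily small increase of $\eta$ makes \eqref{check}, and so \eqref{cond}, strict.
Condition \eqref{cond} stays strict when $p$ is replaced by a close enough rational number in $(0,1]$ and the uniform distribution by the one on a fine enough grid.
Then \eqref{star} is the empirical distribution of a data set whose only Oja median is the origin, and $D(0)$ is as close to $C_d$ as we wish.
This completes the proof.

\section{Proof of Theorem \ref{thm:marginal}}
\label{sec:proof2}
We begin with (i). The function
\begin{equation*}
 N(y)=\E\,\bigl|\det\bigl(y,(1,X_1),\dots,(1,X_d)\bigr)\bigr|,\qquad y\in\R^{d+1},
\end{equation*}
is a seminorm, and it is finite by independence. It is a norm, because any $y\neq0$ can be completed to a basis by $d$ vectors $(1,x)$ with $x$ in the support of $X$.
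Since $f(x)=N((1,x))$, the function $f$ is positive and convex and tends to infinity with $\|x\|$. Hence
\begin{equation*}
 F(t)=\min\{f(x):u^\T x=t\}
\end{equation*}
is well defined and convex, and it is nondecreasing for $t\geq u^\T M$.

Fix $t>u^\T M$ with $\Pr(Y=t)=0$, and choose $m$ with $u^\T m=t$ and $f(m)=F(t)$.
Let $(\Omega,P)$ be the probability space carrying $X$, and put
\begin{equation}\label{tilt}
 R=Y-t,\qquad a=\E|R|,\qquad \xi=\frac{X-m}{R},\qquad dQ=\frac{|R|}{a}\,dP.
\end{equation}
We discard the null set $\{R=0\}$. Then $Q$ is a probability measure, $u^\T\xi=1$, and both $\xi$ and $1/R$ are $Q$-integrable.
Let $\omega_0,\dots,\omega_d$ be independent with law $Q$, and write $\xi_i=\xi(\omega_i)$, $R_i=R(\omega_i)$ and $\E_Q$ for the expectation.
Define
\begin{equation}\label{cw}
 c_i=(-1)^i\det(\xi_0,\dots,\xi_{i-1},\xi_{i+1},\dots,\xi_d),\qquad
 w_{ij}=\frac{2\max(-c_ic_j,0)}{\sum_{l=0}^d|c_l|},
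\end{equation}
with $w_{ij}=0$ if all $c_l$ vanish. With $V=\E_Q|c_0|$ we have $f(m)=a^dV$, so $V>0$.

By Cramer's rule $\sum_ic_i\xi_i=0$, and multiplying by $u^\T$ gives $\sum_ic_i=0$.
So the positive and the negative $c_i$ each carry half of $\sum_l|c_l|$, and
\begin{equation}\label{rowsum}
 \sum_{j}w_{ij}=|c_i| .
\end{equation}
Consequently, for any real $z_0,\dots,z_d$,
\begin{equation}\label{pairs}
 \Bigl|\sum_{i}c_iz_i\Bigr|=\Bigl|\sum_{i:c_i>0}\ \sum_{j:c_j<0}w_{ij}(z_i-z_j)\Bigr|
 \leq\sum_{i<j}w_{ij}|z_i-z_j|.
\end{equation}
Permuting the $\omega_i$ permutes the $c_i$ up to a common sign. Hence the law of $(w_{ij},\omega_i,\omega_j)$ is the same for all $i\neq j$.
Define a measure $K$ on $\Omega^2$ by
\begin{equation}\label{K}
 \int\varphi\,dK=\frac dV\,\E_Q[w_{01}\varphi(\omega_0,\omega_1)].
\end{equation}
By Lemma \ref{lem:radon} below, both marginals of $K$ equal $Q$, and
\begin{equation}\label{Gamma}
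 \Gamma:=\int\Bigl|\frac1{R(\omega)}-\frac1{R(\omega')}\Bigr|\,dK(\omega,\omega')
 \leq\E_Q\Bigl|\frac1{R_0}-\frac1{R_1}\Bigr|=\frac{G(Y)}{a^2}.
\end{equation}

Now we move from $m$ in the random direction $\xi_0$. For $s>0$ and $1\leq i\leq d$,
\begin{equation*}
 X(\omega_i)-(m+s\xi_0)=R_i\Bigl(\xi_i-\frac{s}{R_i}\xi_0\Bigr).
\end{equation*}
Replacing $\xi_i$ by $\xi_0$ in $\det(\xi_1,\dots,\xi_d)$ gives $-c_i$. So, by multilinearity and \eqref{tilt},
\begin{equation*}
 \E_Q[f(m+s\xi_0)]=a^d\,\E_Q\Bigl|c_0+\sum_{i=1}^dc_i\frac{s}{R_i}\Bigr|.
\end{equation*}
Apply \eqref{pairs} with $z_0=1$ and $z_i=s/R_i$ for $i\geq1$. There are $d$ pairs that contain the index $0$ and $d(d-1)/2$ that do not, and hence
\begin{equation*}
\begin{split}
 \E_Q[f(m+s\xi_0)]&\leq a^dV\Bigl\{\E_Q\Bigl|1-\frac s{R_1}\Bigr|+\frac{d-1}{2}s\Gamma\Bigr\}\\
 &=f(m)\Bigl\{\frac{\E|R-s|}{a}+\frac{d-1}{2}s\Gamma\Bigr\}.
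\end{split}
\end{equation*}
On the other hand, $f(m+s\xi_0)\geq F(t+s)\geq F(t)=f(m)$. So the expression in braces is at least $1$.
As $s\downarrow0$ we have $\E|R-s|=a-s\{2\Pr(R>0)-1\}+o(s)$, and therefore
\begin{equation}\label{key}
 2\Pr(R>0)-1\leq\frac{d-1}{2}\,a\Gamma .
\end{equation}
By \eqref{Gamma} and \eqref{key},
\begin{equation*}
 \{2\Pr(Y>t)-1\}\,\E|Y-t|\leq\frac{d-1}{2}G(Y).
\end{equation*}
The left-hand side is right continuous in $t$. Letting $t$ decrease to $u^\T M$ through non-atoms of $Y$ gives the inequality at $t=u^\T M$.
The same argument for $-u$ completes the proof of (i).

For (ii), note that $R$ takes at least two values. So the affine hull of the support of \eqref{star} contains every coordinate axis, and \eqref{star} is nondegenerate.
Apply Lemma \ref{lem:axes} below with each $P_j$ equal to $1/d$ times the law of $R$.
Multiplied by $d\,\E|R|$, condition \eqref{axes} is exactly \eqref{cond}. This proves (ii).

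\begin{proof}[Proof of Corollary \ref{cor:range}]
Let $Y=u^\T X$ and $\nu=\E[Y]$, and suppose $t=u^\T M<0$.
Since $|y-y'|\leq y(1-y')+y'(1-y)$ on $[0,1]^2$, we have $G(Y)\leq2\nu(1-\nu)$. Then \eqref{cond} gives
\begin{equation*}
 -t\leq(d-1)\nu(1-\nu)-\nu\leq\frac{(d-2)^2}{4(d-1)}.
\end{equation*}
For $d\geq3$, let $Y$ be Bernoulli with the rational mean $(d-2)/\{2(d-1)\}$, and let $t$ be the stated lower bound. Then \eqref{cond} holds with equality, and Theorem \ref{thm:marginal}(ii) provides the data set.
The upper bound follows by reflection.
\end{proof}

\medskip

\begin{lemma}\label{lem:radon}
Suppose $(\Omega,Q)$ is a probability space and $\xi:\Omega\to\R^d$ is integrable, with $u^\T\xi=1$ and $V>0$.
Then the measure $K$ given by \eqref{cw} and \eqref{K} satisfies
\begin{equation}\label{mixture}
 K=\int Q_\theta\otimes Q_\theta\,\pi(d\theta),\qquad \int Q_\theta\,\pi(d\theta)=Q,
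\end{equation}
for some probability measures $\pi$ and $Q_\theta$. Further, for every $Q$-integrable $g$,
\begin{equation}\label{contract}
 \int|g(\omega)-g(\omega')|\,dK(\omega,\omega')\leq\E_Q|g(\omega_0)-g(\omega_1)|.
\end{equation}
\end{lemma}
\begin{proof}
The measure $K$ is symmetric, and $c_0$ is independent of $\omega_0$. So \eqref{rowsum} gives, for bounded $\varphi$,
\begin{equation*}
 d\,\E_Q[w_{01}\varphi(\omega_0)]=\E_Q[|c_0|\varphi(\omega_0)]=V\int\varphi\,dQ .
\end{equation*}
Thus $K$ is a probability measure with both marginals equal to $Q$.

Fix $\omega_2,\dots,\omega_d$. If $\xi_2,\dots,\xi_d$ are linearly dependent, then $c_0=c_1=0$ and $w_{01}=0$.
Otherwise let $e$ be the vector orthogonal to them with $\det(e,\xi_2,\dots,\xi_d)=1$, and let $L(\omega)=\det(\xi(\omega),\xi_2,\dots,\xi_d)$.
Where $L(\omega)\neq0$, define $\beta_j(\omega)$ by
\begin{equation*}
 \xi(\omega)=L(\omega)\Bigl\{e+\sum_{j=2}^d\beta_j(\omega)\xi_j\Bigr\}.
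\end{equation*}
Write $L_i=L(\omega_i)$. Then $c_0=L_1$ and $c_1=-L_0$, so $w_{01}=0$ unless $L_0L_1>0$.
If $L_0L_1>0$, the relation $\sum_ic_i\xi_i=0$ gives $c_j=L_0L_1\{\beta_j(\omega_1)-\beta_j(\omega_0)\}$ for $j\geq2$, and hence
\begin{equation}\label{recip}
 w_{01}=2\Bigl\{\frac1{|L_0|}+\frac1{|L_1|}+\sum_{j=2}^d|\beta_j(\omega_0)-\beta_j(\omega_1)|\Bigr\}^{-1}.
\end{equation}
We factorize this kernel by a standard device for kernels of negative type \citep{Schoenberg-1938}. For $z,s>0$ and real $\beta,\beta'$,
\begin{equation*}
 \frac1z=\int_0^\infty \exp(-sz)\,ds,\qquad
 \exp(-s|\beta-\beta'|)=\int_\R\chi_s(\beta-y)\chi_s(\beta'-y)\,dy,
\end{equation*}
where $\chi_s(x)=\sqrt{2s}\exp(-sx)1\{x>0\}$.
For $\epsilon=\pm1$, $s>0$ and $y=(y_2,\dots,y_d)$, let
\begin{equation*}
 H_{\epsilon,s,y}(\omega)=\exp\Bigl(-\frac{s}{|L(\omega)|}\Bigr)\prod_{j=2}^d\chi_s(\beta_j(\omega)-y_j)
 \quad\text{if }\epsilon L(\omega)>0,
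\end{equation*}
and let $H_{\epsilon,s,y}(\omega)=0$ otherwise. By \eqref{recip}, for all $\omega_0$ and $\omega_1$,
\begin{equation*}
 w_{01}=2\sum_{\epsilon=\pm1}\int_0^\infty\!\!\int_{\R^{d-1}}H_{\epsilon,s,y}(\omega_0)H_{\epsilon,s,y}(\omega_1)\,dy\,ds.
\end{equation*}

Now integrate over $\omega_2,\dots,\omega_d$, and put $\theta=(\omega_2,\dots,\omega_d,\epsilon,s,y)$. By Tonelli's theorem,
\begin{equation*}
 K=\int(H_\theta Q)\otimes(H_\theta Q)\,\pi_0(d\theta)
\end{equation*}
with a $\sigma$-finite measure $\pi_0$ and jointly measurable $H_\theta(\omega)\geq0$.
Let $Z_\theta=\int H_\theta\,dQ$. Since $K$ has mass one, $\pi(d\theta)=Z_\theta^2\,\pi_0(d\theta)$ is a probability measure, and $0<Z_\theta<\infty$ for $\pi$-almost every $\theta$.
With $Q_\theta=H_\theta Q/Z_\theta$ we obtain the first part of \eqref{mixture}. Taking a marginal gives the second.

Finally, let $\Phi_\theta(x)=Q_\theta(g\leq x)$ and $\Phi(x)=Q(g\leq x)=\int\Phi_\theta(x)\pi(d\theta)$. The two sides of \eqref{contract} are
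\begin{equation*}
 2\int_\R\int\Phi_\theta(x)\{1-\Phi_\theta(x)\}\,\pi(d\theta)\,dx\quad\text{and}\quad 2\int_\R\Phi(x)\{1-\Phi(x)\}\,dx,
\end{equation*}
so \eqref{contract} follows from Jensen's inequality.
\end{proof}

Lemma \ref{lem:radon} also has a purely geometric consequence. For $d\geq2$, let $X=(Z,Y)\in\R^{d-1}\times\R$ be nondegenerate.
Write $S(X)$ for the expected volume of the simplex spanned by $d+1$ independent copies of $X$, and define $S(Z)$ in the same way in $\R^{d-1}$.
Taking $\xi=(1,Z)$, $Q=P$ and $z_i=Y(\omega_i)$ in \eqref{pairs}, and $g=Y$ in \eqref{contract}, gives
\begin{equation*}
 S(X)\leq\frac{d+1}{2d}\,S(Z)\,G(Y).
\end{equation*}
For $d=2$ this is a form of the projection inequality for three-dimensional zonoids due to \cite{FMMZ-2024}.

\begin{lemma}\label{lem:axes}
Suppose the law of $X$ is the sum over $j=1,\dots,d$ of the images of finite measures $P_j$ on $\R$ under $r\mapsto re_j$. Let
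\begin{gather*}
 a_j=\int|r|\,dP_j,\qquad G_j=\iint|r-r'|\,dP_j\,dP_j,\\
 \Delta_j=|P_j(r>0)-P_j(r<0)|-P_j(r=0),
\end{gather*}
and suppose $0<a_j<\infty$ for all $j$. If
\begin{equation}\label{axes}
 \Delta_j\leq\sum_{i\neq j}\frac{G_i}{2a_i}\qquad\text{for }j=1,\dots,d,
\end{equation}
then the origin minimizes $f$. It is the only minimizer if all these inequalities are strict.
\end{lemma}
\begin{proof}
Split the expectation in \eqref{oja} according to the measures $P_j$ from which $X_1,\dots,X_d$ come.
If two axes are unused, the $d$ points lie in a subspace of dimension $d-2$ and the determinant vanishes.
If only axis $j$ is unused, then one axis $i$ carries two points $r_ie_i$ and $r_i'e_i$, and the absolute determinant is $|x_j||r_i-r_i'|\prod_{l\neq i,j}|r_l|$. Here $x_j$ is the $j$th coordinate of $x$.
Counting the orderings, we get
\begin{equation*}
 \frac{f(x)}{d!}=\int\Bigl|\prod_lr_l-\sum_jx_j\prod_{l\neq j}r_l\Bigr|\,dP_1\cdots dP_d
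 +\sum_j|x_j|\Bigl(\prod_{l\neq j}a_l\Bigr)\sum_{i\neq j}\frac{G_i}{2a_i}.
\end{equation*}
The integrand is at least
\begin{equation*}
 \prod_l|r_l|+\sum_j\bigl(|x_j|1\{r_j=0\}-x_j\sgn r_j\bigr)\prod_{l\neq j}|r_l| ,
\end{equation*}
where $\sgn0=0$. Indeed, if no $r_l$ vanishes, this follows on multiplying the expression inside the absolute value by the sign of $\prod_lr_l$. If some $r_l$ vanishes, it is an equality. Hence
\begin{equation*}
 \frac{f(x)-f(0)}{d!}\geq\sum_j|x_j|\Bigl(\prod_{l\neq j}a_l\Bigr)\Bigl(\sum_{i\neq j}\frac{G_i}{2a_i}-\Delta_j\Bigr),
\end{equation*}
which gives both assertions.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}
\label{sec:proof3}
We first prove the upper bound. Let $P$ be uniform on $\Omega=\{1,\dots,n\}$.
Assume $D(M)>0$, and let $u=\Sigma^{-1}(\mu-M)$.
Take $t\in(u^\T M,u^\T\mu)$ different from every $u^\T x_i$.
Multiply $u$ and $t$ by a common positive constant so that $R=u^\T X-t$ has mean $1$, and let $\sigma^2$ be its variance.
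As the original $t$ decreases to $u^\T M$, the value $1/\sigma$ tends to $D(M)$. So it suffices to show that $\sigma^{-2}\leq A^2+4d$.

We use \eqref{tilt}, \eqref{key} and \eqref{mixture}. The sample size enters through the diagonal of $K$.
If $\omega_0=\omega_1$, then $c_1=-c_0$ and all other $c_j$ vanish, so $w_{01}=|c_0|$. Therefore
\begin{equation}\label{trace}
 \sum_{i=1}^n\frac{K(i,i)}{Q(i)}=\frac dV\sum_{i=1}^n\E_Q[|c_0|1\{\omega_1=i\}]=d.
\end{equation}
Now undo the change of measure in each component of \eqref{mixture}. Let
\begin{equation*}
 P_\theta(i)=\frac{a_\theta Q_\theta(i)}{|R(i)|},\qquad \pi'(d\theta)=\frac{a}{a_\theta}\,\pi(d\theta),
\end{equation*}
where $a_\theta$ makes $P_\theta$ a probability measure.
Then $a_\theta$ is the mean of $|R|$ under $P_\theta$, and $\int P_\theta\,\pi'(d\theta)=P$. In particular, $\pi'$ is a probability measure.
Let $G_\theta$ be the mean difference of $R$ under $P_\theta$, and put
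\begin{equation*}
 \gamma_\theta=\frac{G_\theta}{2a_\theta}\in[0,1],\qquad
 h_\theta=\frac1{a_\theta}\sum_iP_\theta(i)^2|R(i)|\in[0,1].
\end{equation*}
Since $\Gamma=\int G_\theta a_\theta^{-2}\,\pi(d\theta)$ and $Q(i)=|R(i)|/(na)$, the relations \eqref{key} and \eqref{trace} become
\begin{equation}\label{both}
 2\Pr(R>0)-1\leq(d-1)\int\gamma_\theta\,\pi'(d\theta),\qquad \int h_\theta\,\pi'(d\theta)=\frac dn .
\end{equation}

Let $v_\theta=\{\sum_iP_\theta(i)(R(i)-1)^2\}^{1/2}$. We claim that
\begin{equation}\label{component}
 \gamma_\theta\leq v_\theta\Bigl(\frac{1-h_\theta^2}{3}\Bigr)^{1/2}+2v_\theta^2 .
\end{equation}
This is clear if $v_\theta^2>1/2$, so assume $v_\theta^2\leq1/2$.
Let $\mu_\theta$ and $\sigma_\theta^2$ be the mean and the variance of $R$ under $P_\theta$, and put $\rho=\sigma_\theta/a_\theta$ and $\tau=\sum_iP_\theta(i)^3$.
The quantile function of $R$ under $P_\theta$ is constant on the intervals of a partition of $(0,1)$ with lengths $P_\theta(i)$.
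Averaging $2v-1$ over each of these intervals gives a function with mean zero and mean square $(1-\tau)/3$.
By \eqref{gini} and the Cauchy-Schwarz inequality,
\begin{equation*}
 \gamma_\theta\leq\rho\{(1-\tau)/3\}^{1/2}.
\end{equation*}
Since $|\mu_\theta|\leq a_\theta$, the Cauchy-Schwarz inequality also gives
\begin{equation*}
 h_\theta^2\leq\tau\,\frac{\sigma_\theta^2+\mu_\theta^2}{a_\theta^2}\leq\tau(1+\rho^2)\leq\tau+\rho^2,
\end{equation*}
and hence
\begin{equation}\label{rho}
 \sqrt3\,\gamma_\theta\leq\rho(1-h_\theta^2)^{1/2}+\rho^2 .
\end{equation}
Further we have
\begin{equation*}
 \frac{\rho^2}{1+\rho^2}\leq\frac{\sigma_\theta^2}{\sigma_\theta^2+\mu_\theta^2}
 =\min_{\lambda\in\R}\sum_iP_\theta(i)\{\lambda R(i)-1\}^2\leq v_\theta^2 .
\end{equation*}
So $\rho^2\leq2v_\theta^2$ and $\rho\leq v_\theta(1+\rho^2/2)\leq v_\theta+v_\theta^2$.
Substituting these in \eqref{rho} proves \eqref{component}.

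We have $\int v_\theta^2\,\pi'(d\theta)=\sigma^2$. By \eqref{both} and Jensen's inequality, $\int(1-h_\theta^2)\,\pi'(d\theta)\leq1-d^2/n^2$.
By Chebyshev's inequality, $\Pr(R>0)\geq1-\sigma^2$.
Then \eqref{both}, \eqref{component} and the Cauchy-Schwarz inequality give
\begin{equation*}
 1-2\sigma^2\leq A\sigma+2(d-1)\sigma^2 .
\end{equation*}
Since $A\sigma\leq(1+A^2\sigma^2)/2$, we obtain $\sigma^{-2}\leq A^2+4d$.
Also $1-d^2/n^2\leq\min\{1,2(n-d)/d\}$, so $A^2\leq2dJ/3$. This proves the last two inequalities in \eqref{eq:finite}.

We turn to the lower bounds. In each example the origin is an Oja median and $R$ is the sum of the coordinates of $X$, so that $D(0)^2\geq(\E[R])^2/\mathrm{Var}[R]$.

Suppose $n=kd$ with $k\geq2$ and $d\geq4$. In \eqref{star}, let $R$ be uniform on the $k$ positive numbers
\begin{equation*}
 1+\frac{3k(2i-k-1)}{(d-1)(k^2-1)},\qquad i=1,\dots,k.
\end{equation*}
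Then $\E|R|=\E[R]=1$, $G(R)=2/(d-1)$ and $\mathrm{Var}[R]=1/A^2$.
So \eqref{cond} holds with equality for $Y=R$ and $t=0$, and $C_{n,d}\geq A$.

Suppose $J\leq5$. Write $n=(d+1)k+l$ with $k\geq1$ and $0\leq l\leq d$, so that $l\leq J$.
Take $k$ copies of each $e_j$ and $k+l$ copies of the origin.
This is \eqref{star} with $R$ Bernoulli of mean $dk/n\leq d/(d+1)$, for which \eqref{cond} holds with $t=0$. Hence
\begin{equation*}
 C_{n,d}^2\geq\frac{dk}{k+l}\geq\frac{d}{1+J}\geq\frac{dJ}{30}.
\end{equation*}

Suppose $J\geq6$, and let $\eta=4/(J-1)<1$.
Divide the $n$ points among the axes as evenly as possible, with $n_j\geq1$ points on axis $j$, and let $n_*=\max_jn_j$.
Exactly $J$ axes have $n_j\geq2$, and each of them has $n_j\geq2n_*/3$.
On axis $j$, put $\lfloor n_j/2\rfloor$ points at each of $(1\pm\eta)e_j$, and one point at $e_j$ if $n_j$ is odd.
This data set is nondegenerate. In the notation of Lemma \ref{lem:axes}, $n\Delta_j=n_j\leq n_*$, and for $n_i\geq2$,
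\begin{equation*}
 \frac{nG_i}{2a_i}=\frac{\eta\lfloor n_i^2/2\rfloor}{n_i}\geq\frac{4\eta n_i}{9}\geq\frac{8\eta n_*}{27}>\frac{n_*}{J-1}.
\end{equation*}
So \eqref{axes} holds. Since $\E[R]=1$ and $\mathrm{Var}[R]\leq2J\eta^2/d$, we get
\begin{equation*}
 C_{n,d}^2\geq\frac{d(J-1)^2}{32J}\geq\frac{dJ}{50},
\end{equation*}
which completes the proof.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2013)]{CDILM-2013}
Chen, D., Devillers, O., Iacono, J., Langerman, S. and Morin, P. (2013).
Oja centers and centers of gravity.
\textit{Comput. Geom.} \textbf{46} 140--147.

\bibitem[Donoho and Gasko(1992)]{DG-1992}
Donoho, D. L. and Gasko, M. (1992).
Breakdown properties of location estimates based on halfspace depth and projected outlyingness.
\textit{Ann. Statist.} \textbf{20} 1803--1827.

\bibitem[Fradelizi et~al.(2024)]{FMMZ-2024}
Fradelizi, M., Madiman, M., Meyer, M. and Zvavitch, A. (2024).
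On the volume of the Minkowski sums of zonoids.
\textit{J. Funct. Anal.} \textbf{286} 110247.

\bibitem[Hotelling and Solomons(1932)]{HS-1932}
Hotelling, H. and Solomons, L. M. (1932).
The limits of a measure of skewness.
\textit{Ann. Math. Statist.} \textbf{3} 141--142.

\bibitem[Majindar(1962)]{Majindar-1962}
Majindar, K. N. (1962).
Improved bounds on a measure of skewness.
\textit{Ann. Math. Statist.} \textbf{33} 1192--1194.

\bibitem[Maruyama(2023)]{Maruyama-2023}
Maruyama, Y. (2023).
A sharper bound of the Hotelling-Solomons inequality.
arXiv:2310.10303.

\bibitem[Minsker and Strawn(2024)]{MS-2024}
Minsker, S. and Strawn, N. (2024).
The geometric median and applications to robust mean estimation.
\textit{SIAM J. Math. Data Sci.} \textbf{6} 504--533.

\bibitem[Moriguti(1953)]{Moriguti-1953}
Moriguti, S. (1953).
A modification of Schwarz's inequality with applications to distributions.
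\textit{Ann. Math. Statist.} \textbf{24} 107--113.

\bibitem[Oja(1983)]{Oja-1983}
Oja, H. (1983).
Descriptive statistics for multivariate distributions.
\textit{Statist. Probab. Lett.} \textbf{1} 327--332.

\bibitem[Plackett(1947)]{Plackett-1947}
Plackett, R. L. (1947).
Limits of the ratio of mean range to standard deviation.
\textit{Biometrika} \textbf{34} 120--122.

\bibitem[Samuelson(1968)]{Samuelson-1968}
Samuelson, P. A. (1968).
How deviant can you be?
\textit{J. Amer. Statist. Assoc.} \textbf{63} 1522--1525.

\bibitem[Schoenberg(1938)]{Schoenberg-1938}
Schoenberg, I. J. (1938).
Metric spaces and positive definite functions.
\textit{Trans. Amer. Math. Soc.} \textbf{44} 522--536.

\bibitem[Schwank and Drton(2025)]{SD-2025}
Schwank, R. and Drton, M. (2025).
On the distance between mean and geometric median in high dimensions.
arXiv:2508.12926.

\end{thebibliography}

\end{document}
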